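# Multilateration of Random Networks via the Birthday Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric dimension of a network is the least number of nodes needed to tell all nodes apart by their distances to the chosen ones. Tillquist and Lladser derived upper and lower bounds, and an asymptotic formula, for this quantity in dense Erdős–Rényi graphs by means of Janson's version of Suen's correlation inequality. Here we prove their result, under the same hypotheses, from independence, the union bound, and the inequality $1+x\le e^x$. The key step is a short estimate for the birthday problem with unequal probabilities. With little extra work, it also yields the asymptotic metric dimension over a wider range of edge probabilities, and for Stochastic Block Models with fixed parameters.

**Key words.** birthday problem, Erdős–Rényi model, metric dimension, resolving set, stochastic block model

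**AMS subject classifications.** 05C80, 05C12, 60C05

## 1. Introduction

A point of the plane can be recovered from its distances to three non-collinear landmarks. *Multilateration* asks for the same in a network, where landmarks are nodes and distances are measured along shortest paths.

Consider a simple graph $G=(V,E)$ with distance matrix $\mathbf D$ and adjacency matrix $\mathbf A$. A set of columns *resolves* a matrix $\mathbf M$ when the rows of $\mathbf M$, restricted to those columns, are pairwise distinct. We write $\beta(\mathbf M)$ for the least size of such a set. The *metric dimension* of $G$ is $\beta(G):=\beta(\mathbf D)$ [7, 12]. It is NP-hard to compute [9], which makes its typical value in random networks of interest.

For the Erdős–Rényi graph $G_{n,p}$, a logarithmic upper bound at $p=1/2$ goes back to work on graph isomorphism [2]. Frieze et al. [6] found the asymptotics of the closely related identifying codes, and Bollobás, Mitsche, and Prałat [3] treated metric dimension for a wide range of $p$. The main result of Tillquist and Lladser [13, Lemma 4.1 and Corollaries 4.2–4.3] is a pair of explicit bounds leading to the formula

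$$\beta(G_{n,p})\sim\frac{-2\ln n}{\ln\big(p^2+(1-p)^2\big)}. \tag{1.1}$$

It allows $p$ to approach $1$ faster than [3] does.

The difficulty lies in the lower bound. A given small set must be so unlikely to resolve the graph that a union bound over all such sets succeeds. In [3, 5, 6, 13] this is done with versions of Suen's inequality [8]. The proof in [13] builds a dependency graph on pairs of nodes, estimates three parameters, and compares triple with double collisions. It then examines each term of a three-way minimum, distinguishing regimes of $p$. Ódor and Thiran [11] point out the link with the birthday problem, but they still use Suen's inequality, with a separate argument when $p$ is near $0$ or $1$. The entropy argument of Díaz, Hartle, and Moore [4] is simpler but loses the constant: at $p=1/2$ it gives half of (1.1).

In this note we reprove the main result of [13] with no correlation inequality, no count of triples, and no case analysis. We split the nodes outside a candidate set into two halves and look only for a collision between the halves. The resulting bound factors by independence (Lemma 3.1). The proof is self-contained and ends with Corollary 4.2. The rest of the note gives two extensions: the formula that replaces (1.1) when $p$ or $1-p$ is polynomially small, and its analogue for several communities.

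## 2. Adjacency Signatures

The reduction from distances to adjacencies in this section is taken from [13]. We include the proofs for completeness.

Let $\mathbf A^*$ be the matrix $\mathbf A$ with its diagonal entries replaced by $2$. Given $R\subseteq V$, the *signature* of a node $v\notin R$ is the binary vector $(\mathbf A(v,w))_{w\in R}$. Two distinct nodes *collide on $R$* if both lie outside $R$ and have the same signature.

**Lemma 2.1.** *A set $R$ resolves $\mathbf A^*$ if and only if no two nodes collide on $R$. If $\operatorname{diam}(G)\le2$, then $\beta(G)=\beta(\mathbf A^*)$.*

*Proof.* For $w\in R$, row $w$ is the only row with a $2$ in column $w$. The remaining rows, restricted to $R$, are the signatures. If $\operatorname{diam}(G)\le 2$, then $\mathbf D(u,v)=2-\mathbf A^*(u,v)$ for all $u,v$, so the two matrices have the same resolving sets. ∎

From here on, limits are taken as $n\to\infty$, and *with high probability* (w.h.p.) means with probability tending to $1$.

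**Lemma 2.2.** *Let $G$ have $n$ nodes and independent edges, each present with probability at least $p$. If $np^2-2\ln n\to\infty$, then $\beta(G)=\beta(\mathbf A^*)$ w.h.p.*

*Proof.* The probability that some two nodes have no common neighbor is at most $n^2(1-p^2)^{n-2}\le e^{2+2\ln n-np^2}\to0$. Now apply Lemma 2.1. ∎

## 3. A Birthday Bound

For a probability distribution $\mu$ on a finite set, let $\|\mu\|:=\big(\sum_x\mu(x)^2\big)^{1/2}$. Two independent samples from $\mu$ agree with probability $\|\mu\|^2$.

Birthday estimates in terms of this quantity are known (see Wiener [14]), and we claim no novelty for the next inequality itself. Its proof adapts the device of halving the sample, familiar from the uniform birthday problem [10, Section 5.1].

**Lemma 3.1.** *If $X_1,\dots,X_{2h}$ are independent samples from $\mu$, then*

$$\mathbb P(X_1,\dots,X_{2h}\text{ are distinct})\le e^{1-h\|\mu\|}.$$

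*Proof.* Condition on $X_1,\dots,X_h$. If these are distinct, each of the other $h$ samples independently avoids them with probability $1-\sum_{i\le h}\mu(X_i)\le\prod_{i\le h}e^{-\mu(X_i)}$. Hence

$$\mathbb P(X_1,\dots,X_{2h}\text{ are distinct})\le\mathbb E\prod_{i\le h}e^{-h\mu(X_i)}=\Big(\sum_x\mu(x)e^{-h\mu(x)}\Big)^h.$$

Put $L:=h\|\mu\|$. Since $h\mu(x)\le L$ for every $x$,

$$e^{-h\mu(x)}\le\frac1{1+h\mu(x)}\le1-\frac{h\mu(x)}{1+L}.$$

The probability is therefore at most

$$\Big(1-\frac{h\|\mu\|^2}{1+L}\Big)^h\le e^{-L^2/(1+L)}\le e^{1-L}.\qquad∎$$

## 4. Resolvability with One Community

Let $p=p(n)\in(0,1)$, and let $\mathbf A^*_{n,p}$ be the matrix $\mathbf A^*$ of $G_{n,p}$. Define

$$q:=\min\{p,1-p\},\qquad r:=p^2+(1-p)^2,\qquad\lambda:=-\ln r.$$

We have $1-r\le\lambda\le(1-r)/r$. As $1-r=2q(1-q)$ and $r\ge1/2$, this gives

$$q\le\lambda\le4q. \tag{4.1}$$

Fix a set $R$ of $k$ nodes. The signatures of the other $n-k$ nodes involve disjoint sets of potential edges, so they are independent. They have a common distribution $\mu$, and two of them agree with probability $\|\mu\|^2=r^k$.

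The following is [13, Lemma 4.1], with a strict inequality and a larger range of $C$ in part (b).

**Lemma 4.1.**

(a) *If $\ln(n)/n=o(q)$, then $\beta(\mathbf A^*_{n,p})\le\lceil2\ln(n)/\lambda\rceil$ w.h.p.*

(b) *If $\ln^2(n)/n^{1-C/2}=o(q)$ for a constant $0<C<2$, then $\beta(\mathbf A^*_{n,p})>\lfloor C\ln(n)/\lambda\rfloor$ w.h.p.*

*Proof.* (a) Let $k:=\lceil2\ln(n)/\lambda\rceil$. Then $r^k\le n^{-2}$, and $k=o(n)$ by (4.1). Fix an integer $t\ge1$ and, for large $n$, disjoint $k$-sets $R_1,\dots,R_t$ with union $U$.

Let $B_i$ be the event that two nodes outside $U$ collide on $R_i$. These events involve disjoint sets of potential edges, so they are independent. Each has probability at most $\binom n2r^k\le1/2$. If no $R_i$ is resolving, then either every $B_i$ occurs, or one of the at most $tkn$ pairs meeting $U$ collides on some $R_i$. Thus

$$\mathbb P\big(\beta(\mathbf A^*_{n,p})>k\big)\le2^{-t}+t^2k/n.$$

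Let $n\to\infty$, and then $t\to\infty$.

(b) Consider any integer $k=o(n)$ with $k\ge0$. For large $n$, at least $2\lceil n/3\rceil$ nodes lie outside a given $k$-set, so Lemma 3.1 applies to their signatures with $h=\lceil n/3\rceil$. Since supersets of resolving sets are resolving, a union bound over $k$-sets gives

$$\mathbb P\big(\beta(\mathbf A^*_{n,p})\le k\big)\le\binom nk\exp\Big(1-\frac n3\,r^{k/2}\Big). \tag{4.2}$$

Take $k:=\lfloor C\ln(n)/\lambda\rfloor$. By (4.1) and the hypothesis, $k\ln n\le2\ln^2(n)/q=o(n^{1-C/2})$, whereas $nr^{k/2}\ge n^{1-C/2}$. As $\binom nk\le e^{k\ln n}$, the bound (4.2) tends to $0$. ∎

The idea of trying several disjoint sets in (a) is from [13], where their outcomes are treated as independent. An edge between two of the sets affects both, and setting $U$ aside removes this dependence.

We now obtain [13, Corollaries 4.2–4.3].

**Corollary 4.2.** *If $\ln^2(n)/n^{1-C/2}=o(q)$ for some $1<C<2$, then $\beta(G_{n,p})=\beta(\mathbf A^*_{n,p})$ w.h.p. If this condition holds for every $1<C<2$, that is, if $q=n^{-o(1)}$, then both quantities are asymptotic in probability to $2\ln(n)/\lambda$.*

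*Proof.* The condition gives $np^2\ge n^{C-1}$ for large $n$, so Lemma 2.2 proves the first claim. The second follows from Lemma 4.1 with $C$ arbitrarily close to $2$. Rounding is negligible because $\lambda\le\ln2$. ∎

This completes the proof of the main result of [13].

### 4.1. Beyond the range $q=n^{-o(1)}$

The two corollaries in [13] leave the quantifier on $C$ implicit. We show here that (1.1) needs "every $C$", by finding the asymptotic value under an assumption weaker than "some $C$".

The upper bound below is an application of the standard alteration method [1]. It singles out the all-zero signature, which is used for lower bounds in [3, 11].

**Lemma 4.3.** *If $nq\to\infty$, then $\beta(\mathbf A^*_{n,p})\sim2\ln(nq)/\lambda$ in probability.*

*Proof.* Complementing a graph preserves collisions, so we may assume $p=q$. Put $d:=nq$ and fix $0<\varepsilon<1$. By (4.1), $\ln(d)/\lambda$ tends to infinity and is $o(n)$.

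For the lower bound, let $k:=\lfloor2(1-\varepsilon)\ln(d)/\lambda\rfloor$. Then $k\le2\ln(d)/q$ and $nr^{k/2}\ge d^\varepsilon/q$. The binomial theorem gives $\binom nk\le d^k(1+1/d)^n\le d^ke^{1/q}$. Hence (4.2) yields

$$\mathbb P\big(\beta(\mathbf A^*_{n,p})\le k\big)\le\exp\Big(1+\frac{2\ln^2d+1-d^\varepsilon/3}{q}\Big)\to0.$$

For the upper bound, let $k:=\lceil2(1+\varepsilon)\ln(d)/\lambda\rceil$, so that $r^{k/2}\le d^{-1-\varepsilon}$. Fix a $k$-set $R$, and let $Z$ be the set of nodes involved in a collision on $R$. By Lemma 2.1, $R\cup Z$ is resolving.

A node of $Z$ either has the all-zero signature, or shares a $1$ with another node in some coordinate and agrees with that node in the other $k-1$. Using $(1-q)^2\le r$ and $r\ge1/2$, we get

$$\mathbb E|Z|\le n(1-q)^k+n^2kq^2r^{k-1}\le\frac{d^{-\varepsilon}}q+2kd^{-2\varepsilon}.$$

This is $o(k)$, because $k\ge\ln(d)/(2q)$ by (4.1). By Markov's inequality, $|R\cup Z|\le(1+\varepsilon)k$ w.h.p. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

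Combining Lemmas 2.2 and 4.3 gives the next result.

**Corollary 4.4.** *If $np^2-2\ln n\to\infty$ and $n(1-p)\to\infty$, then $\beta(G_{n,p})\sim2\ln(nq)/\lambda$ in probability.*

In this range, (1.1) therefore holds exactly when $q=n^{-o(1)}$. For example, $p=n^{-1/4}$ satisfies the condition of Corollary 4.2 with $C=5/4$, but $\beta(G_{n,p})$ is asymptotic to only three quarters of the right-hand side of (1.1).

For $p\to0$ in the diameter-two regime, [3] places $\beta(G_{n,p})$ asymptotically between $2\ln(np)/\lambda$ and $2\ln(n)/\lambda$ (see also [5, Theorem 2.1]). Corollary 4.4 shows that the lower value is the correct one. We are not aware of an earlier proof of this.

## 5. Resolvability with Several Communities

In the Stochastic Block Model, the nodes are partitioned into communities $V_1,\dots,V_c$. Distinct nodes $u\in V_i$ and $v\in V_j$ are adjacent with probability $P_{i,j}=P_{j,i}$, independently over pairs. We assume that $c$ and $P$ are fixed, that $0<P_{i,j}<1$ for all $i,j$, and that $|V_i|\ge\gamma n$ for all $i$ and a constant $\gamma>0$. Set

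$$\lambda_{i,\ell}:=-\ln\big(P_{i,\ell}^2+(1-P_{i,\ell})^2\big),$$

$$\tau:=\min\Big\{\sum_\ell x_\ell\;:\;x\in[0,\infty)^c,\ \sum_\ell\lambda_{i,\ell}\,x_\ell\ge2\text{ for all }i\Big\}.$$

The upper bound below is the first moment estimate of [13, Section 5]. Lemma 3.1 supplies a matching lower bound.

**Corollary 5.1.** *Under these assumptions, $\beta(G)\sim\tau\ln n$ in probability.*

*Proof.* By Lemma 2.2 it suffices to consider $\mathbf A^*$. If $R$ has $k_\ell$ nodes in $V_\ell$ for each $\ell$, then the signatures are independent, and those in $V_i\setminus R$ have a common distribution $\mu_i$ with

$$\|\mu_i\|^2=\exp\Big(-\sum_\ell\lambda_{i,\ell}k_\ell\Big).$$

Fix $0<\varepsilon<1$. Let $x$ attain the minimum $\tau$, and take $k_\ell:=\lceil(1+\varepsilon)x_\ell\ln n\rceil$. By the Cauchy–Schwarz inequality, a node of $V_i$ and a node of $V_j$ collide with probability at most $\|\mu_i\|\|\mu_j\|\le n^{-2-2\varepsilon}$. So $R$ is resolving w.h.p., and $|R|\le(1+\varepsilon)\tau\ln n+c$.

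Conversely, suppose $|R|<(1-\varepsilon)\tau\ln n$. The vector with entries $k_\ell/((1-\varepsilon)\ln n)$ then violates a constraint in the definition of $\tau$, so $\|\mu_i\|>n^{\varepsilon-1}$ for some $i$. For large $n$, Lemma 3.1 with $h=\lceil\gamma n/3\rceil$ shows that $R$ is resolving with probability at most $\exp(1-\gamma n^\varepsilon/3)$. There are only $\exp(O(\ln^2n))$ such sets $R$, so w.h.p. none is resolving. ∎

## 6. Conclusion and Further Directions

In a random network of diameter two, the nodes outside a fixed set of landmarks have independent signatures. Working with these signatures directly, in place of the dependent collision events of pairs, reduces the lower bound of [13] to Lemma 3.1 and a union bound.

At larger diameter, the distance vectors of different nodes are no longer independent, and our argument does not apply as it stands. It would be interesting to know whether it can be combined with the expansion estimates of [3] to close the constant-factor gaps left there for sparser networks.
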